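# A SHARP SAMPLE-SIZE THRESHOLD FOR COMPUTING BAYES SOLUTION ESTIMATORS IN STOCHASTIC GEOMETRIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effort needed to approach the Bayes solution of a stochastic geometric program from $T$ observations. The $n$ random exponents come from a fixed, efficiently computable, one-parameter exponential family. Parameters and decisions range over polytopes whose coordinates lie in fixed compact intervals. The prior is a product of conjugate priors of weight $\nu$, restricted to the parameter polytope. The *separate* scheme, which optimizes at the posterior mean, can be carried out to any relative accuracy in randomized polynomial time for every $T$. We show that the *joint* scheme has a sharp threshold, given by an explicit variance ratio $\kappa$. (i) If $T+\nu+1\ge\kappa$, a randomized polynomial-time estimator has expected cost within a factor $1+\epsilon$ of the Bayes cost. (ii) If $T+\nu+1<\kappa$, then for some $c>0$ no such estimator is always within a factor $e^{cn}$ of the Bayes cost or the Bayes risk, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. (iii) Below the threshold, unlimited offline computation does not close the gap, provided that some disjoint NP pair cannot be separated by polynomial-size circuits. Both lower bounds hold for a single monomial.

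**Key words.** Stochastic optimization, Bayesian inference, Geometric program, Exponential family, Hardness of approximation

**AMS subject classifications.** 90C15, 62C10, 68Q17

## 1. Introduction.

We are concerned with the stochastic geometric program

$$\min_{y\in\mathcal Y}\ \mathbb E_{x|\theta}\Big[\sum_{k=1}^K c_k\exp\Big(\sum_{i\in S_k}x_iy_i\Big)\Big].\tag{1}$$

Here $y\in\mathbb R^n$ collects the logarithms of the design variables, $c_k>0$, and $S_k\subseteq[n]$. The exponents $x_i$ are random, and their distribution depends on an unknown vector $\theta$. A decision is made from a prior on $\theta$ and $T$ independent observations of $x$.

Davarnia, Kocuk and Cornuéjols [7] compare two ways of making this decision. The separate estimation-optimization scheme (Separate-EO) solves (1) at the posterior mean of $\theta$. The joint scheme (Joint-EO) minimizes the posterior expectation of the objective, and has the smallest possible risk. For geometric programs, they argue that the joint scheme is harder to compute. Their evidence is the absence of closed forms and the behavior of the sample-average approximation. This leaves open whether a better algorithm could obtain the quality of the joint scheme at polynomial cost.

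Known lower bounds do not settle the question. Two-stage stochastic programs are #P-hard even for a known distribution [11, 14], so that difficulty affects both schemes. Approximate inference is NP-hard in Bayesian networks [6], and Liu [17] gives conditional limits on approximating the ex ante Bayes payoff for general signal distributions. In our model, by contrast, the posterior is log-concave and (1) is easy for every known $\theta$. Variational approximations of Bayesian decisions with exponential losses are studied, for their statistical properties, in [16].

Two other lines of work are close in spirit. Learning problems that become tractable with more data were constructed from cryptographic assumptions in [8] and from NP-hardness in [4]. Galanis, Kalavasis and Kandiros [12] locate a sharp spectral threshold beyond which Ising partition functions are exponentially inapproximable. Like them, we reduce from gap versions of Max-Cut. Our reductions also use the classical hardness of maximizing a norm over a polytope [5].

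In this paper, we determine exactly when the joint scheme can be approximated efficiently, for conjugate priors restricted to a polytope and bounded ranges of parameters and decisions. Let $\nu$ be the weight of the prior. Let $\kappa$ be the largest factor by which tilting with an admissible decision can increase the variance of an exponent. The dividing line is

$$T+\nu+1\ \ge\ \kappa .$$

If $\kappa>\nu+2$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there is thus a sample size at which one more observation lowers the best efficiently attainable worst-case cost ratio from $e^{\Theta(n)}$ to $1+\epsilon$. To our knowledge, no complexity separation between the two schemes was previously proved for geometric programs.

Our lower bounds concern the risk, which is an average over the data. Exhibiting a hard data set is therefore not enough. Moreover, the parameters that dominate the expected cost encode solutions of the hard problem, and data drawn under those parameters would reveal the solutions. We overcome this with decision variables that can cancel the influence of the data. The cancellation is cheap enough that uninformative data, which a reduction can simulate, have a decisive effect on the risk.

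Section 2 defines the model. Section 3 gives the algorithms, and Section 4 gives the lower bounds. Section 5 evaluates the threshold for standard conjugate pairs, and Section 6 concludes.

## 2. Loss Function and Risk.

### 2.1. The model.

Fix a nondegenerate natural exponential family with densities $\exp(ux-\psi(u))$ with respect to a measure on $\mathbb R$. Fix compact rational intervals $U$ and $I$ with nonempty interiors, such that $0\in I$ and $U+I$ lies in the interior of the natural parameter space. On $U+I$ the function $\psi$ is smooth, and the variance $\psi''$ is positive. Define

$$\kappa=\max_{u\in U,\ y\in I}\frac{\psi''(u+y)}{\psi''(u)} .\tag{2}$$

Fix also an integer $T\ge1$ and a rational $\nu\ge0$, and put $N=T+\nu$. Constants hidden in $O(\cdot)$ depend only on these fixed objects.

An *instance* consists of rational coefficients $c_k$, sets $S_k$, a vector $a\in\mathbb Q^n$, and nonempty rational polytopes $\Theta\subseteq U^n$ and $\mathcal Y\subseteq I^n$ described by linear inequalities. Given $\theta$, the $x_i$ are independent with natural parameters $\theta_i$. The prior has density

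$$\pi(\theta)\ \propto\ \prod_{i=1}^n\exp\big(a_i\theta_i-\nu\psi(\theta_i)\big)$$

with respect to the uniform probability measure $\mu_\Theta$ on $\Theta$, taken within its affine hull. This is a product of conjugate priors [10], subject to known linear relations among the parameters.

The objective of (1) is

$$F(\theta,y)=\sum_k c_k\exp\Big(\sum_{i\in S_k}\big[\psi(\theta_i+y_i)-\psi(\theta_i)\big]\Big).$$

The objectives in [7, Section 5] take this form when each term is given its own copy of the variables and $\mathcal Y$ identifies the copies.

Write $\bar x$ for the data and $X_i$ for the sum of the $T$ observations of $x_i$. The posterior density is

$$\Pi(\theta|\bar x)\ \propto\ \exp\Big(\sum_i\big[(a_i+X_i)\theta_i-N\psi(\theta_i)\big]\Big),\tag{3}$$

which is always log-concave.

### 2.2. Cost and risk.

A *solution estimator* is a possibly randomized map $\hat y(\bar x)\in\mathcal Y$. Its *cost*, and its *risk* under the objective-value loss of [7], are

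$$\mathcal C(\hat y)=\mathbb E\,F(\theta,\hat y(\bar x)),\qquad \mathcal R^L(\hat y)=\mathcal C(\hat y)-\mathbb E\min_{y\in\mathcal Y}F(\theta,y).$$

The expectations are over the prior, the data and any internal randomness. The Separate-EO estimator $\hat y^S$ minimizes $F(\mathbb E_{\theta|\bar x}[\theta],y)$. The Joint-EO estimator $\hat y^J$ minimizes $\mathbb E_{\theta|\bar x}F(\theta,y)$, and hence minimizes both cost and risk.

We use two elementary facts. First, the term subtracted in $\mathcal R^L$ is nonnegative. Therefore, for every $\rho\ge1$,

$$\mathcal R^L(\hat y)\le\rho\,\mathcal R^L(\hat y^J)\quad\Longrightarrow\quad\mathcal C(\hat y)\le\rho\,\mathcal C(\hat y^J).\tag{4}$$

Second, $|\partial\log F/\partial y_i|\le L:=\max_{U+I}|\psi'|$. With $|I|$ denoting the length of $I$, this gives

$$F(\theta,y)\le e^{L|I|n}F(\theta,y')\qquad\text{for all }y,y'\in\mathcal Y.\tag{5}$$

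So every estimator has cost ratio at most $e^{L|I|n}$.

### 2.3. Computation.

Algorithms read the data through their binary expansions. The input size is the size of the instance plus the length of the integer parts of the data. We assume that $\psi$ can be evaluated to $\ell$ digits in polynomial time. We also assume that, for rational $u\in U$, an observation can be sampled to $\ell$ digits, with total variation error $2^{-\ell}$, in polynomial time. All the families in Section 5 satisfy these assumptions.

## 3. Tractable Cases.

The proofs of the two propositions in this section are deferred to Appendix A.

**PROPOSITION 3.1.** *For every $T$, there is a randomized algorithm that, with probability at least $1-\delta$, solves the Separate-EO problem within a factor $1+\epsilon$. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

For the joint scheme, the posterior is multiplied by a term of $F$. The product remains log-concave when there is enough data.

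**PROPOSITION 3.2.** *Assume that $T+\nu+1\ge\kappa$. There is a randomized estimator $\hat y$, computable in time polynomial in the input size and $1/\epsilon$, such that on every instance*

$$\mathcal C(\hat y)\le(1+\epsilon)\,\mathcal C(\hat y^J).$$

*Equivalently, $\mathcal R^L(\hat y)\le\mathcal R^L(\hat y^J)+\epsilon\,\mathcal C(\hat y^J)$.*

The separate scheme does not meet this guarantee, even approximately.

*Example 3.3.* Take the normal family $\psi(u)=u^2/2$, for which $\kappa=1$. Let $\nu=0$, $a=0$ and $n=2M$. The first $M$ exponents form $S_1$ and have a common mean $t\in[0,1]$. The others form $S_2$ and have mean $-1$. All decisions equal a common value $w\in[0,1]$, and $(c_1,c_2)=(1,\lceil e^M\rceil)$. As $M\to\infty$,

$$M^{-1}\log F\ \longrightarrow\ w^2/2+\max\{tw,\,1-w\}$$

uniformly. The limit has the unique minimizer $w=1/(1+t)$. The constant estimator $w=1/2$ has cost at most $e^{5M/8+o(M)}$.

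Let $\eta=1/(4T)$. With probability $e^{-MT\eta^2/2-o(M)}$, the parameter $t$ is within $1/M$ of $1$ and the sample mean of the first block is within $1/M$ of $1-\eta$. On this event the posterior mean tends to $1-\eta$, so the separate decision tends to $1/(2-\eta)\ge1/2+\eta/4$. Its objective value is at least $e^{M(5/8+3\eta/8)-o(M)}$. Hence

$$\mathcal C(\hat y^S)/\mathcal C(\hat y^J)\ \ge\ e^{n/(32T)-o(n)}.\qquad\blacksquare$$

*Remark 3.4.* If $\Theta$ is a box, the conclusion of Proposition 3.2 holds for every $T$. The integrals in its proof then factor into univariate integrals. Each integrand is the exponential of a linear function times a factor with bounded logarithmic derivative, and that factor can be approximated by a step function. Hardness therefore requires dependence among the parameters.

## 4. Intractable Cases.

Throughout this section, assume that $N+1<\kappa$. By continuity, there are rational interior points $u_0\in U$ and $y_0\in I$ such that

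$$\alpha=\psi''(u_0+y_0),\qquad\beta=\psi''(u_0),\qquad\gamma=\alpha-(N+1)\beta>0 .$$

### 4.1. A family of monomial programs.

The construction takes a nonempty rational polytope $P\subseteq[-1,1]^m$, an integer $0\le p<m$, and two scale parameters $\tau$ and $M$. The number $\tau$ is the reciprocal of a positive integer, small enough that $u_0\pm\tau\in U$ and $y_0\pm\tau\in I$. The number $M\ge\tau^{-4}$ is an integer. Put

$$\Lambda=M\tau^2\ \ge\ \tau^{-2}.$$

There are $n=2mM$ exponents, indexed by $(e,j,\pm)$ with $e\in[m]$ and $j\in[M]$. The objective is the single monomial $\exp(x^\top y)$, and $a=0$. The polytopes $\Theta$ and $\mathcal Y$ are given by

$$\begin{aligned}\theta_{e,j,\pm}&=u_0\pm\tau t_e, && t\in P,\\ y_{e,j,\pm}&=y_0\pm\tau w_e, && w\in[-1,1]^m,\quad w_1=\dots=w_p=0.\end{aligned}$$

We identify an estimator with the corresponding $w=w(\bar x)$. The measure $\mu_\Theta$ corresponds to the uniform probability measure $\mu$ on $P$. Define

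$$D(r)=\frac{\psi(u_0+\tau r)+\psi(u_0-\tau r)-2\psi(u_0)}{\tau^2},$$

and define $G(r)$ in the same way with $u_0+y_0$ in place of $u_0$. Taylor's theorem gives

$$D(r)=\beta r^2+O(\tau^2)\ \ (|r|\le1),\qquad G(r)=\alpha r^2+O(\tau^2)\ \ (|r|\le2).\tag{6}$$

For any $t\in[-1,1]^m$, whether or not it lies in $P$, let $Q_t$ be the law of the data under the parameters $u_0\pm\tau t_e$. Write $\mathbb E_0$ for expectation under $Q_0$. The internal randomness of an estimator is included in these laws. Set

$$s_e=\frac1{M\tau}\sum_{j=1}^M\big(X_{e,j,+}-X_{e,j,-}\big).$$

The $s_e$ are independent under every $Q_t$, and

$$\frac{dQ_t}{dQ_0}=\exp\Big(\Lambda\sum_e\big[s_et_e-TD(t_e)\big]\Big).\tag{7}$$

In particular,

$$\mathbb E_0\exp(\Lambda rs_e)=\exp\big(\Lambda[T\beta r^2+O(\tau^2)]\big)\qquad(|r|\le1).\tag{8}$$

The prior density is proportional to $\exp(-\nu\Lambda\sum_eD(t_e))$. The objective $F$ is proportional to $\exp(\Lambda\sum_e[G(t_e+w_e)-D(t_e)])$. Multiplying these two expressions by (7) and applying (6), we obtain

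$$\log\mathcal C(w)=\log Z_0+\Lambda\big[V(w)+O(\tau m)\big],\tag{9}$$

where $Z_0>0$ does not depend on the estimator, and

$$V(w)=\frac1\Lambda\log\mathbb E_0\int_P\exp(\Lambda\varphi(t))\,d\mu(t),\qquad\varphi(t)=\gamma\|t\|^2+\langle s+2\alpha w,t\rangle+\alpha\|w\|^2.\tag{10}$$

Since $\gamma>0$, the function $\varphi$ favors points of $P$ with large norm. The choice $w=-s/(2\alpha)$, when it is feasible, removes the data from the linear term.

### 4.2. Upper and lower bounds on the cost.

We first construct an estimator that cancels the data and then adds a small bias $h$. The map $h$ need not be efficiently computable. We write $r_+=\max\{r,0\}$. When $p=0$, the map $h$ is simply a vector.

**PROPOSITION 4.1.** *Let $h:\{\pm1\}^p\to\mathbb R^m$ be any map whose first $p$ coordinates vanish. There is an estimator $w$ with*

$$V(w)\le\max_{t\in P,\ b\in\{\pm1\}^p}\Big\{\gamma\|t\|^2+T\beta\sum_{e\le p}(b_et_e)_+^2-\langle h(b),t\rangle+\frac{\|h(b)\|^2}{4\gamma}\Big\}+O(\tau m).\tag{11}$$

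*Proof.* Let $H(r)=\max_{|\lambda|\le1}(\lambda r-\alpha\lambda^2)$, with maximizer $\lambda(r)$. The optimality condition is $(r-2\alpha\lambda(r))(v-\lambda(r))\le0$ for all $|v|\le1$. It implies

$$(r-2\alpha\lambda(r))\,v+\alpha\lambda(r)^2\le H(r)\qquad(|v|\le1).\tag{12}$$

Let $\hat b_e=\operatorname{sign}(s_e)$ for $e\le p$, with $\operatorname{sign}(0)=1$. Define

$$w_e=-\lambda\big(s_e+h_e(\hat b)\big)\qquad(e>p).$$

On the event $\hat b=b$, inequality (12) gives

$$\varphi(t)\le\gamma\|t\|^2-\langle h(b),t\rangle+\sum_{e\le p}s_et_e+\sum_{e>p}H\big(s_e+h_e(b)\big).$$

Fix $t$ and $b$. Multiply this bound by $\Lambda$, exponentiate, and integrate over the event $\hat b=b$. The result factors over $e$, because the $s_e$ are independent.

For $e\le p$, we have

$$\mathbb E_0\big[\exp(\Lambda s_et_e)\,\mathbf 1\{\hat b_e=b_e\}\big]\le\exp\big(\Lambda[T\beta(b_et_e)_+^2+O(\tau^2)]\big).$$

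Indeed, the integrand is at most $1$ if $b_et_e\le0$, and otherwise (8) applies.

For $e>p$, use the grid $\Gamma=\tau\mathbb Z\cap[-1,1]$, which contains $\pm1$ and has at most $3/\tau$ points. If $|\lambda(r)|=1$, the maximizer lies in $\Gamma$. Otherwise $\lambda r-\alpha\lambda^2=H(r)-\alpha(\lambda-\lambda(r))^2$ for all $\lambda$. In both cases

$$H(r)\le\max_{\lambda\in\Gamma}(\lambda r-\alpha\lambda^2)+\alpha\tau^2.$$

Writing $h_e=h_e(b)$, we deduce that

$$\mathbb E_0\exp\big(\Lambda H(s_e+h_e)\big)\le\sum_{\lambda\in\Gamma}\exp\big(\Lambda[\lambda h_e-(\alpha-T\beta)\lambda^2+O(\tau^2)]\big)\le\frac3\tau\exp\Big(\Lambda\Big[\frac{h_e^2}{4\gamma}+O(\tau^2)\Big]\Big),$$

where the first inequality follows from (8), and the second from $\alpha-T\beta\ge\gamma$.

Now multiply over $e$, sum over $b$, and integrate over $t$. The remaining factor is at most $2^p(3/\tau)^m$. It contributes $O(\tau m)$ to $V(w)$, since $\Lambda\ge\tau^{-2}$. ∎

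Next we show that an estimator of low cost must be biased in a particular direction, even on data that carry no information about the coordinates $e>p$. For $b\in\{\pm1\}^p$, write $Q_b$ for $Q_{(b,0)}$. When $p=0$, this is $Q_0$.

**PROPOSITION 4.2.** *Let $t^1,t^2\in P$ have equal norms and the same first $p$ coordinates $b\in\{\pm1\}^p$. Put $\bar t=(t^1+t^2)/2$. If an estimator satisfies $Q_b(\langle w,\bar t\rangle\ge0)\ge1/4$, then*

$$V(w)\ge\gamma\|t^1\|^2+T\beta p-O(\tau m).$$

*Proof.* Under $Q_b$, every $s_e$ has variance $O(1/\Lambda)=O(\tau^2)$. Its mean is $0$ for $e>p$. For $e\le p$, its mean is $T[\psi'(u_0+\tau b_e)-\psi'(u_0-\tau b_e)]/\tau=O(1)$. By Markov's inequality, there is a constant $C_1$ for which the event

$$\Omega=\Big\{\sum_{e>p}|s_e|\le C_1\tau m,\quad\sum_{e\le p}|s_e|\le C_1m,\quad\langle w,\bar t\rangle\ge0\Big\}$$

has $Q_b(\Omega)\ge1/8$. On $\Omega$,

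$$\max_{i=1,2}\varphi(t^i)\ \ge\ \gamma\|t^1\|^2+\langle s+2\alpha w,\bar t\rangle\ \ge\ \gamma\|t^1\|^2+\sum_{e\le p}s_eb_e-C_1\tau m,$$

where the first inequality follows by averaging (10), and the second from the definition of $\Omega$.

On $\Omega$ we also have $\|\nabla\varphi\|_1=O(m)$ throughout $[-1,1]^m$. The set $t^i+\tau(P-t^i)$ lies in $P$ and has measure $\tau^{\dim P}\ge\tau^m$. Its points are within $2\tau$ of $t^i$ in every coordinate. Consequently, on $\Omega$,

$$\int_P\exp(\Lambda\varphi)\,d\mu\ \ge\ \tau^m\exp\Big(\Lambda\Big[\gamma\|t^1\|^2+\sum_{e\le p}s_eb_e-O(\tau m)\Big]\Big).$$

Finally, (7) gives

$$\mathbb E_0\Big[\mathbf 1_\Omega\exp\Big(\Lambda\sum_{e\le p}s_eb_e\Big)\Big]=\exp\big(\Lambda TpD(1)\big)\,Q_b(\Omega).$$

The result follows from (6) and $\Lambda^{-1}\log(8\tau^{-m})=O(\tau m)$. ∎

### 4.3. Polynomial-time estimators.

We use the following consequence of [3, 19]. There is a constant $\delta\in(0,1)$ for which this promise problem is NP-hard: given a graph with $q$ edges and no isolated vertices, and an integer $0\le k\le q$, decide whether the maximum cut has at least $k+\delta q$ edges or at most $k-\delta q$ edges.

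**PROPOSITION 4.3.** *Assume that $T+\nu+1<\kappa$. There is a constant $c>0$ with the following property. If a randomized polynomial-time estimator satisfies $\mathcal C(\hat y)\le e^{cn}\,\mathcal C(\hat y^J)$ on every instance with objective $\exp(x^\top y)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Let the graph have vertex set $\mathcal V$ and maximum cut size $k^*$. Orient its edges arbitrarily. We must determine $\chi=\operatorname{sign}(k^*-k)$.

*The polytope.* Take $p=0$. A point $t\in P$ has a coordinate $z_v$ for each vertex, a coordinate $\zeta_{vv'}$ for each edge, coordinates $z'_i$ for $i\in[|\mathcal V|+k]$, and $q$ further coordinates that all equal a common value $\sigma$. Let $J$ index these last $q$ coordinates. The constraints are

$$|z_v|\le\frac{1+\sigma}2,\qquad|z'_i|\le\frac{1-\sigma}2,\qquad\zeta_{vv'}=\frac{z_v-z_{v'}}2 .$$

Thus $P\subseteq[-1,1]^m$ with $m=2|\mathcal V|+k+2q\le7q$, and $P$ is the convex hull of its faces $\sigma=1$ and $\sigma=-1$.

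A convex function on a cube is maximized at a vertex. Hence the maximum of $\|t\|^2$ is $q+|\mathcal V|+k^*$ on the first face and $q+|\mathcal V|+k$ on the second. Let $\rho$ be the larger value. It is attained on the face $\sigma=\chi$, and the other value is at most $\rho-\delta q$.

*The Bayes cost.* Let $h_e=\chi\gamma\delta/2$ for $e\in J$, and $h_e=0$ otherwise. The convex function $\gamma\|t\|^2-\langle h,t\rangle$ is at most $\gamma\rho-\gamma\delta q/2$ on both faces, and therefore on $P$. Moreover $\|h\|^2/(4\gamma)\le\gamma\delta q/4$. Proposition 4.1 gives an estimator $w^\circ$ with

$$V(w^\circ)\le\gamma\rho-\gamma\delta q/4+O(\tau q).$$

*The cost of a wrong sign.* Let $t^1\in P$ have $\sigma=\chi$ and $\|t^1\|^2=\rho$. Obtain $t^2\in P$ by negating $z$, $\zeta$ and $z'$. Then $\langle w,\bar t\rangle=\chi\sum_{e\in J}w_e$. Suppose that

$$Q_0\Big(\chi\sum_{e\in J}w_e\ge0\Big)\ge\frac14 .\tag{13}$$

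Proposition 4.2 gives $V(w)\ge\gamma\rho-O(\tau q)$. Since $\mathcal C(\hat y^J)\le\mathcal C(w^\circ)$, it follows from (9) that

$$\log\frac{\mathcal C(w)}{\mathcal C(\hat y^J)}\ \ge\ \Lambda q\Big(\frac{\gamma\delta}4-O(\tau)\Big).$$

Choose the constant $\tau$ so that the bracket is at least $\gamma\delta/8$, and put $M=\tau^{-4}$. As $n\le14qM$, the right side is at least $\gamma\delta\tau^2n/112$. Set $c=\gamma\delta\tau^2/120$. An estimator with cost ratio at most $e^{cn}$ then cannot satisfy (13).

*The reduction.* Construct the instance, draw data from $Q_0$, run the estimator, and output $-\operatorname{sign}\sum_{e\in J}w_e$. The output equals $\chi$ with probability greater than $3/4$.

Under $Q_0$, all observations have the known parameter $u_0$. By Markov's inequality, they are all $O(n)$ in absolute value with probability at least $0.99$. In that case the estimator reads polynomially many digits, which by Section 2.3 can be simulated in polynomial time with total variation error $0.01$. The reduction therefore succeeds with probability greater than $2/3$. ∎

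By (5), the order of the exponent $cn$ is best possible.

### 4.4. Estimators prepared offline.

In applications, the program and the prior may be known long before the data arrive. One could then spend any amount of time designing or training a map from data to decisions, and require only that the map be fast to evaluate. We model such maps by randomized Boolean circuits of polynomial size.

A *disjoint NP pair* consists of two disjoint languages $A_+,A_-\in\mathrm{NP}$; see [13]. A circuit family *separates* the pair if it accepts every string in $A_+$ and rejects every string in $A_-$. A pair with no polynomial-size separator exists if some language in $\mathrm{NP}\cap\mathrm{coNP}$ lacks polynomial-size circuits. This is the case, for example, if integer factoring lacks such circuits.

**PROPOSITION 4.4.** *Assume that $T+\nu+1<\kappa$, and let $\epsilon\in(0,1)$. Assume that some disjoint NP pair has no polynomial-size separator. Then there is a polynomial-time constructible sequence of instances, with objective $\exp(x^\top y)$, on which no family of randomized polynomial-size circuits achieves*

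$$\mathcal C(\hat y)\le\exp(n^{1-\epsilon})\,\mathcal C(\hat y^J)$$

*for all sufficiently large instances.*

*Proof.* Let $(A_+,A_-)$ be the pair. Represent truth values by $\pm1$, and consider strings $b\in\{\pm1\}^p$.

*The polytope.* The Cook–Levin theorem gives, in polynomial time, a 3-CNF formula $\Xi(b,z,\sigma)$ that is satisfiable in $z$ exactly when $b\in A_\sigma$. Introduce one more variable $z_0$ and consider $\Xi(b,z_0z,\sigma)$. Splitting each clause according to the value of $z_0$ expresses this as a CNF formula with two to four literals per clause.

Order its $m$ variables as $t=(b,z_0,z,\sigma)$, so that each literal has the form $\pm t_e$. Let $P$ consist of all $t\in[-1,1]^m$ such that, for each clause with literals $l_1,\dots,l_j$,

$$\sum_{i=1}^j\frac{1+l_i}2\ge1 .$$

Then $P$ contains $0$ and all satisfying assignments. If $t\in P$ and every $|t_e|>1/2$, then $\operatorname{sign}(t)$ is a satisfying assignment. Indeed, a violated clause would have left side less than $j/4\le1$.

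*The Bayes cost.* Put $V_0=\gamma m+T\beta p$ and $\eta=\min\{\gamma,T\beta\}/4$. Let $\chi(b)=1$ if $b\in A_+$, and $\chi(b)=-1$ otherwise. Let $h_m(b)=\eta\chi(b)$, with all other coordinates zero. Then $\|h(b)\|^2/(4\gamma)\le\eta/16$. We bound the expression in braces in (11) in three cases.

1. Some $|t_e|\le1/2$. The expression is at most $V_0-3\gamma/4+\eta+\eta/16$.
2. Some $e\le p$ has $b_et_e\le0$. The expression is at most $V_0-T\beta+\eta+\eta/16$.
3. Neither condition holds. Then $\operatorname{sign}(t)$ is a satisfying assignment that begins with $b$. Since the pair is disjoint, $\operatorname{sign}(t_m)=\chi(b)$. The expression is at most $V_0-\eta/2+\eta/16$.

Each bound is at most $V_0-\eta/4$. By Proposition 4.1, some estimator has $V\le V_0-\eta/4+O(\tau m)$.

*The cost of a wrong sign.* Let $b\in A_\sigma$, with witness $z$. The points $t^1=(b,1,z,\sigma)$ and $t^2=(b,-1,-z,\sigma)$ lie in $P$ and have squared norm $m$. For them, $\langle w,\bar t\rangle=\sigma w_m$. If $Q_b(\sigma w_m\ge0)\ge1/4$, then Proposition 4.2 and (9) give

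$$\log\frac{\mathcal C(w)}{\mathcal C(\hat y^J)}\ \ge\ \Lambda\Big(\frac\eta4-O(\tau m)\Big).$$

Choose $\tau=1/(C_2m)$, with the integer constant $C_2$ large enough that the bracket is at least $\eta/8$. Take $M=(C_2m)^d$ for a fixed integer $d\ge\max\{4,3/\epsilon\}$. Then $n=2m(C_2m)^d$ is polynomial in $p$, and $\Lambda=(C_2m)^{d-2}$. Since $d-2>(1-\epsilon)(d+1)$, we have $\Lambda\eta/8>n^{1-\epsilon}$ for large $p$.

*The separator.* Suppose that polynomial-size circuits achieve the stated ratio. For large $p$, both signs $\sigma$, and every $b\in A_\sigma$ of length $p$, it follows that $Q_b(\sigma w_m<0)>3/4$.

On input $b$, simulate data from $Q_b$ as in the previous proof, apply the circuit, and output $-\operatorname{sign}(w_m)$. This is correct with probability greater than $2/3$. A majority vote over $O(p)$ repetitions has error less than $2^{-p}$. As in [1], some fixed choice of the random bits is then correct for all these $b$ at once. This is a polynomial-size separator, a contradiction. ∎

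Together with (4), these results give the corresponding statement about risk.

**COROLLARY 4.5.** *Propositions 4.3 and 4.4 remain true with $\mathcal R^L$ in place of $\mathcal C$.*

## 5. Conjugate Pairs.

We evaluate the threshold for the three conjugate pairs considered in [7], and for the Poisson–gamma pair. Take $I=[0,r]$.

For the exponential likelihood, the rate is $-u$, and we let $\lambda_0>r$ be the smallest rate allowed by $U$. For the geometric likelihood on $\{0,1,\dots\}$, the failure probability is $e^u$, and we let $q_0<e^{-r}$ be its largest allowed value. In both cases the ratio in (2) is nondecreasing in $u$ and in $y$, so it is maximized at the right endpoints.

| Likelihood | $\psi(u)$ | Prior | $\nu$ | Condition $T+\nu+1\ge\kappa$ |
|---|---|---|---|---|
| Normal | $u^2/2$ | Normal, precision $\nu$ | $\nu$ | always holds |
| Exponential | $-\log(-u)$ | Gamma, shape $\alpha_0\ge1$ | $\alpha_0-1$ | $T+\alpha_0\ge\big(\frac{\lambda_0}{\lambda_0-r}\big)^2$ |
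| Geometric | $-\log(1-e^u)$ | Beta$(\alpha_0,\cdot)$, $\alpha_0\ge1$ | $\alpha_0-1$ | $T+\alpha_0\ge e^r\big(\frac{1-q_0}{1-q_0e^r}\big)^2$ |
| Poisson | $e^u$ | Gamma, rate $\beta_0$ | $\beta_0$ | $T+\beta_0+1\ge e^r$ |

TABLE 1. *Thresholds for conjugate priors restricted to a polytope of natural parameters. Proposition 3.2 applies when the condition holds, and Propositions 4.3 and 4.4 apply when it fails.*

For instance, take exponential rates in $[5/4,2]$, decisions in $[0,1]$, and gamma shape $5$. Then $\kappa=25$. The lower bounds hold with 19 observations, while 20 observations allow a $(1+\epsilon)$-approximation of the Bayes cost.

*Remark 5.1.* For the exponential–gamma pair, the rates must be restricted. Without a restriction the posterior predictive law is Lomax, whose moment generating function is infinite at every positive argument. (Finiteness of predictive moment generating functions is also discussed in [9].)

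The experiment in Section 5 of the preprint version of [7] uses unrestricted gamma priors and a feasible region inside the standard simplex. Its Joint-EO objective is therefore infinite at every feasible point. Since some coordinate is always at least $1/K$, the law of large numbers shows that the sample-average optimal values tend to infinity almost surely. The growth of those values is thus a case of divergence, and is distinct from the hardness proved here for finite objectives.

## 6. Conclusion.

For geometric programs with bounded ranges and conjugate priors restricted to a polytope, the trade-off proposed in [7] is governed by the inequality $T+\nu+1\ge\kappa$. When it holds, the Bayes cost can be approached in randomized polynomial time. When it fails, the separate scheme remains efficient, but every efficient estimator loses an exponential factor on some instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

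The lower bounds are worst-case over instances and rely on dependence among the parameters. The algorithm approximates the cost multiplicatively, which controls the risk only additively. We have not treated the loss based on the distance between solutions.

## Appendix A. Proofs.

We use the polynomial-time integrability of log-concave functions [2, 18] in the following form. Let $\Theta$ be a rational polytope, and let $\phi$ be a concave, $2^\ell$-Lipschitz function on $\Theta$ given by an evaluation oracle. Then $\log\int e^\phi\,d\mu_\Theta$ can be computed within additive error $\epsilon$, with probability at least $1-\delta$, in time polynomial in the size of $\Theta$, $\ell$, $1/\epsilon$ and $\log(1/\delta)$. (The algorithm works in the affine hull of $\Theta$. The Lipschitz bound supplies the inner balls that it needs for level sets.)

*Proof of Proposition 3.2.* Fix the data, and assume $\epsilon\le1$. By (3), the Joint-EO objective is a positive multiple of

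$$Z(y)=\sum_kc_k\int_\Theta e^{\phi_{k,y}(\theta)}\,d\mu_\Theta(\theta),$$

where

$$\phi_{k,y}(\theta)=\sum_i\big[(a_i+X_i)\theta_i-N\psi(\theta_i)\big]+\sum_{i\in S_k}\big[\psi(\theta_i+y_i)-\psi(\theta_i)\big].$$

The Hessian of $\phi_{k,y}$ is diagonal. Its entries are $-N\psi''(\theta_i)$ for $i\notin S_k$, and $\psi''(\theta_i+y_i)-(N+1)\psi''(\theta_i)$ for $i\in S_k$. All are nonpositive, because $N+1\ge\kappa$. Hence $W=\log Z$ can be evaluated on $I^n$ to any inverse-polynomial accuracy in randomized polynomial time.

Draw $k$ with probability proportional to $c_k$, draw $x$ from the posterior predictive law, and put $\xi_i=x_i\mathbf 1\{i\in S_k\}$. Up to an additive constant, $W$ is the cumulant generating function of $\xi$. So $\nabla^2W(y)$ is the covariance matrix of $\xi$ under the law tilted by $y$. Under that law, given $k$ and $\theta$, each $\xi_i$ is either zero or has natural parameter $\theta_i+y_i\in U+I$. Its second moment is therefore at most $C_0=\max_{U+I}(\psi''+(\psi')^2)$. It follows that

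$$0\le v^\top\nabla^2W(y)\,v\le C_0\|v\|_1^2\qquad(y\in I^n,\ v\in\mathbb R^n).\tag{14}$$

We apply the Frank–Wolfe method with inexact gradients; see [15]. Fix a rational step $0<\omega\le\min\{1,|I|/2\}$. At $y\in\mathcal Y$, form one-sided difference quotients with step $\omega$, staying inside $I^n$ and evaluating $W$ to accuracy $\omega^2$. By (14), the resulting vector $g$ satisfies $\|g-\nabla W(y)\|_\infty=O(\omega)$.

Find $v\in\mathcal Y$ minimizing $g^\top v$, and move to $y^+=y+\omega(v-y)$. With $W^*=\min_{\mathcal Y}W$, convexity and (14) give

$$W(y^+)-W^*\le(1-\omega)\big(W(y)-W^*\big)+O(\omega^2n^2).$$

The initial gap is $O(n)$ by (5). Take $\omega$ to be a small constant multiple of $\epsilon/n^2$. After $O(\omega^{-1}\log(2n/\epsilon))$ steps, the gap is at most $\epsilon/3$. The iterates have polynomial bit length.

Make the total failure probability of the evaluations at most $(\epsilon/3)e^{-L|I|n}$, which costs only a polynomial factor in time. The output is always feasible, so (5) gives

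$$\mathbb E\,Z(\hat y)\le\big(e^{\epsilon/3}+\epsilon/3\big)\min_{\mathcal Y}Z\le(1+\epsilon)\min_{\mathcal Y}Z,$$

where the expectation is over the algorithm's randomness. Averaging the normalized inequality over the data proves the result. ∎

*Proof of Proposition 3.1.* The function $\log(\theta_i-\min U+1)$ is concave and $1$-Lipschitz on $\Theta$. By (3), the posterior mean of $\theta_i-\min U+1$ is a ratio of two log-concave integrals. We can therefore compute $\tilde\theta\in U^n$ within any prescribed constant multiple of $\epsilon/n$ of the posterior mean, in every coordinate.

Since $|\partial\log F/\partial\theta_i|\le2L$, the constant can be chosen so that using $\tilde\theta$ changes $\log F$ by at most $\epsilon/8$, uniformly in $y$. The function $\log F(\tilde\theta,\cdot)$ satisfies (14) and can be evaluated directly. The iteration in the preceding proof minimizes it within $\epsilon/4$. The resulting factor is $e^{\epsilon/2}\le1+\epsilon$ for $\epsilon\le1$. ∎
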